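# Sharp Complexity Bounds for the Reweighted Random-Walk Metropolis Algorithm on Ridged Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider densities on a bounded convex domain that concentrate within distance $\varepsilon$ of a ridge of codimension $n_y$. For flat ridges, Beskos, Roberts, Thiery and Pillai identified two regimes of the Random-Walk Metropolis algorithm, with costs $\varepsilon^{-2}$ and $\varepsilon^{-n_y}$. We determine how far these costs can be reduced if the isotropic Gaussian proposals are kept, the chain may be reversible with respect to any density, and the output is corrected by importance weights. For every step-size distribution, the optimal cost is, up to constants, the square of an explicit one-dimensional integral. With one step-size the optimum is $\varepsilon^{-\theta}$, where $1/\theta=1/2+1/n_y$. This improves on both regimes in every codimension. With $k\le\log(1/\varepsilon)$ step-sizes the optimum is $k^3\varepsilon^{-\theta/k}$, or $k^2\varepsilon^{-\theta/k}$ if the choice among them may depend on the position. For smooth connected ridges produced by Gaussian observation noise, inflating the noise attains the exponent $\theta$, and we compute the limiting variance. If the cross-section is also isotropic and of constant width, this gives a non-degenerate optimal acceptance rate in every codimension, which tends to $0.234$ as the codimension grows.

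## 1. Introduction

Scaling analysis of the Random-Walk Metropolis algorithm (RWM) traditionally lets the dimension grow [12]. Beskos, Roberts, Thiery and Pillai [3] instead fixed the dimension and let the target concentrate in an $\varepsilon$-neighbourhood of a manifold of codimension $n_y$, as happens in inverse problems with small noise. For flat manifolds they proved two limits. Steps of size $\varepsilon$ give a diffusion on the time-scale $\varepsilon^{-2}$, and steps of size one give a jump process on the time-scale $\varepsilon^{-n_y}$. The better regime costs $\varepsilon^{-\min(2,n_y)}$, and for $n_y=1$ its acceptance rate vanishes. Later work has sought improvements by building the geometry into the proposal, through covariances adapted to the concentration [13] or constrained Hamiltonian dynamics [1].

We ask how much can be gained with the original proposals, which use no geometric information. We allow any reversible accept-reject rule, with any stationary density, and recover the target by reweighting. Our results hold in fixed dimension, on a bounded convex domain.

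i. We find the optimal cost, up to constants, for every distribution of the step-size (Theorem 1). The lower bound covers all reversible rules and all stationary densities. The upper bound is attained by an explicit Metropolis chain. The ridge may be flat, curved or disconnected.

ii. With a single step-size $h$, the optimal cost is of order $h^{-2}+(h/\varepsilon)^{n_y}$. The best step is $h\asymp\varepsilon^{n_y/(n_y+2)}$, strictly between the two scalings of [3], and it costs
$$\varepsilon^{-\theta},\qquad \theta=\frac{2n_y}{n_y+2}.$$
For $n_y=1,2,3$ the exponents $1,2,2$ become $2/3,\,1,\,6/5$.

iii. We find the value of additional step-sizes (Theorem 2). Using $k$ of them divides the exponent by $k$. With arbitrarily many, the optimal cost is $\log^3(1/\varepsilon)$ if the step-size is drawn independently of the position, and $\log^2(1/\varepsilon)$ otherwise.

iv. For a smooth connected ridge with Gaussian noise, we obtain the exact limiting variance when RWM is run at an inflated noise level (Theorem 3). For isotropic cross-sections of constant width, the resulting optimal acceptance rate does not depend on the ridge, the prior or the observable. It is positive even for $n_y=1$, and tends to $0.234$ as $n_y\to\infty$.

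Reweighting is an old idea, and the closest earlier work is the following.

- Sampling from a widened density, or from a mixture of such densities, is umbrella sampling [14, 11] or importance tempering [7, 17]. Vihola and Franks [16] apply it to approximate Bayesian computation with an inflated tolerance, and observe gains numerically. Zhou [18] proves that it can give uniform ergodicity on heavy-tailed targets.
- Our optimal density gives each scale a mass inversely proportional to the square root of a local mobility. This rule is due to Trebst, Huse and Troyer [15], who derived it from a one-dimensional diffusion model. Chak, Lelièvre, Stoltz and Vaes [4] optimise the stationary density rigorously for Langevin diffusions. Our chains can skip many scales in one move, and the lower bound shows that this gains only a constant factor.
- Dietzfelbinger, Rowe, Wegener and Woelfel [6] prove a squared-logarithmic lower bound, over all step distributions, for blind search in one dimension. This is an optimisation counterpart of item iii.

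We are not aware of earlier matching bounds for reweighted RWM on ridges.

Section 2 defines the algorithms and their cost. Section 3 states the complexity bounds, and Section 4 proves them. Section 5 treats the inflated noise level, and Section 6 lists open questions. Auxiliary proofs are in the Appendix.

## 2. Reweighted Random-Walk Metropolis on a Ridge

Let $n=n_x+n_y$ with $n_x,n_y\ge1$. The state space $\Omega\subset\mathbb R^n$ is compact and convex with non-empty interior, and is scaled to have diameter less than one. The ridge is a compact set $\mathcal M\subset\Omega$, and $d(w)$ is the distance from $w$ to $\mathcal M$. The targets $\pi_\varepsilon$, $0<\varepsilon\le1/3$, are probability densities on $\Omega$.

**Assumption 1.** There are a probability measure $\sigma$ on $\mathcal M$ and an exponent $\alpha>0$ such that
$$\sigma(B(x,s))\asymp s^{n_x}\qquad(x\in\mathcal M,\ 0<s\le1),$$
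$$\mathbf 1\{d(w)<\varepsilon\}\ \lesssim\ \varepsilon^{n_y}\pi_\varepsilon(w)\ \lesssim\ (1+d(w)/\varepsilon)^{-n_y-\alpha}\qquad(w\in\Omega).$$

The first condition holds for compact smooth $n_x$-dimensional submanifolds, for $n_x$-dimensional affine slices through the interior of $\Omega$, and for finite unions of these.

Let $q_h$ be the density of $\mathrm N(0,h^2I_n)$, and put $q_\nu=\int q_h\,\nu(dh)$. Let $\mathcal N$ be a non-empty set of probability measures on $(0,1]$, the permitted step-size distributions.

An *$\mathcal N$-sampler* is a Markov chain $(W_t)$ on $\Omega$ of the following form. At $w$ it draws $h\sim\nu_w$, where $\nu_w\in\mathcal N$. It proposes $w+hZ$ with $Z\sim\mathrm N(0,I_n)$, and either moves there or stays at $w$. The acceptance rule is arbitrary, subject to the transition kernel $P$ being reversible with respect to some positive probability density $\rho$. The stationary density $Q(w,w')$ of accepted moves therefore satisfies, almost everywhere,
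$$Q(w,w')=Q(w',w)\le\rho(w)\,q_{\nu_w}(w'-w).\tag{2.1}$$
The restriction $h\le1$ loses at most a constant factor, because $q_h\le e^{1/2}q_1$ on $\Omega-\Omega$ when $h\ge1$.

With weights $\omega=\pi_\varepsilon/\rho$, we estimate $\pi_\varepsilon(f)$ by
$$\sum_{t\le N}\omega(W_t)f(W_t)\Big/\sum_{t\le N}\omega(W_t).\tag{2.2}$$
Define the Dirichlet form and the *cost* by
$$\mathcal E(\varphi)=\frac12\iint Q(w,w')\,(\varphi(w')-\varphi(w))^2\,dw\,dw',\qquad \tau=\sup_\varphi\frac{\operatorname{Var}_{\pi_\varepsilon}(\varphi)}{\mathcal E(\varphi)}.$$
Here $\varphi$ ranges over bounded measurable functions that are not almost everywhere constant.

If each $W_t$ is held for an exponential time of mean $\omega(W_t)$, one obtains a $\pi_\varepsilon$-reversible process that makes one proposal per unit time on average. Its relaxation time is $\tau$; compare [17, 18]. When $\rho=\pi_\varepsilon$, the cost is the usual inverse spectral gap.

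The cost also measures the number of iterations per effective sample. For bounded $f$, put $F=\omega\,(f-\pi_\varepsilon(f))$ and, in stationarity,
$$V(f)=\lim_{N\to\infty}N^{-1}\operatorname{Var}\sum_{t\le N}F(W_t),$$
with $V(f)=\infty$ if $F\notin L^2(\rho)$. When it is finite and the chain is ergodic, $V(f)$ is the variance in the central limit theorem for (2.2), by [10]. For $F\in L^2(\rho)$ the spectral theorem gives
$$V(f)=2H(F)-\rho(F^2),\qquad H(F)=\sup_\varphi\{2\rho(F\varphi)-\mathcal E(\varphi)\}=\sup_{\mathcal E(\varphi)\le1}\rho(F\varphi)^2.\tag{2.3}$$
The following standard consequence is proved in Section A.1.

**Proposition 1.** Let $V^*=\sup_fV(f)/\operatorname{Var}_{\pi_\varepsilon}(f)$. Then $V^*\le2\tau$. If $\nu_w$ does not depend on $w$, then also $V^*\ge\tau$.

### 2.1 Notation

The symbols $\lesssim$, $\asymp$ and the positive constants $c,C$ may depend on $n$, $\Omega$, $\mathcal M$ and the constants in Assumption 1. They never depend on $\varepsilon$, $\mathcal N$ or the sampler, unless we say so. We write $|A|$ for Lebesgue measure and $B(x,r)$ for an open ball, and set
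$$B_r(x)=\Omega\cap B(x,r),\qquad \mathcal M_r=\{w\in\Omega:d(w)<r\}.$$
Thus $B_1(x)=\mathcal M_1=\Omega$. Convexity gives $|B_r(x)|\asymp r^n$ for $x\in\Omega$ and $r\le1$. Counting the points of a maximal $r$-separated subset of $\mathcal M$ then gives
$$|\mathcal M_r\cap B(x,s)|\asymp r^{n_y}s^{n_x}\qquad(x\in\mathcal M,\ r\le s\le1).\tag{2.4}$$
The upper bounds on this volume and on $\sigma(B(x,s))$ extend to arbitrary centres and to $s>1$.

## 3. Optimal Complexity

Define
$$K(r,h)=\min\{(h/r)^2,\ (r/h)^{n_y}\},\qquad g(r)=\sup_{\nu\in\mathcal N}\int K(r,h)\,\nu(dh).$$
One can read $K(r,h)$ as the rate at which steps of size $h$ cross a tube of width $r$. Short steps cross it by diffusion, and long steps must land inside it. These are the two mechanisms of [3]. Our main result combines them over all widths between $\varepsilon$ and $1$.

**Theorem 1.** Let Assumption 1 hold, and put
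$$D_\varepsilon=\int_\varepsilon^1\frac{dr}{r\sqrt{g(r)}}.$$

(a) Every $\mathcal N$-sampler has $\tau\gtrsim D_\varepsilon^2$.

(b) If $\mathcal N$ is convex, some $\mathcal N$-sampler has $\tau\lesssim D_\varepsilon^2$. If $\mathcal N=\{\nu\}$, one can take the ordinary Metropolis algorithm with proposal $q_\nu$ and stationary density (4.7).

For a single step-size $h$, direct integration gives
$$D_\varepsilon^2\asymp h^{-2}+(h/\varepsilon)^{n_y}.\tag{3.1}$$
The first term is the time to travel a distance of order one. The second is the time to hit the ridge. For $h\ge\varepsilon$, an unweighted chain has to hit the ridge at every move, so it pays the product of the two terms.

The next proposition confirms that, when the cross-section has a finite second moment as in [3], no choice of step-sizes can replace reweighting.

**Proposition 2.** Let Assumption 1 hold with $\alpha>2$. For any $\mathcal N$, every $\mathcal N$-sampler with $\rho=\pi_\varepsilon$ has $\tau\gtrsim\varepsilon^{-\min(2,n_y)}$.

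### 3.1 Several Step-Sizes

We now optimise over the step-sizes too. Recall that $1/\theta=1/2+1/n_y$.

**Theorem 2.** Let Assumption 1 hold, let $L=\log(1/\varepsilon)$, and let $1\le k\le L$ be an integer. Up to constants independent of $k$ and $\varepsilon$, the infimum of $\tau$ over each of the following classes of samplers is as shown.

| | At most $k$ step-sizes in total | Any step-sizes |
|---|---|---|
| $\nu_w$ independent of $w$ | $k^3\,\varepsilon^{-\theta/k}$ | $L^3$ |
| $\nu_w$ allowed to depend on $w$ | $k^2\,\varepsilon^{-\theta/k}$ | $L^2$ |

By Proposition 1, the first row is also the optimal order of the worst-case variance $V^*$.

## 4. Proof of the Complexity Bounds

For the lower bound we charge each move to its endpoint farther from the ridge. We then construct one test function whose charge is bounded at every point, so that the unknown density $\rho$ integrates out. For the upper bound we compare local averages on successive dyadic scales.

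Put $r_j=2^{-j}$, and let $J$ be the least integer with $r_J\le\varepsilon$. Set
$$y_j=g(r_j)^{-1/2},\qquad Y=\sum_{j=0}^Jy_j,\qquad\kappa=2^{-n_y/2}.$$
For $r\le r'$ we have $(r/r')^2g(r)\le g(r')\le(r'/r)^{n_y}g(r)$, since the same holds for $K(\cdot,h)$. Hence
$$\tfrac12y_j\le y_{j+1}\le\kappa^{-1}y_j,\qquad Y\asymp D_\varepsilon.\tag{4.1}$$

### 4.1 Proof of Theorem 1(a) and Proposition 2

By (2.1), $\mathcal E(\varphi)\le\int\rho(w)\,\Gamma_\varphi(w)\,dw$, where
$$\Gamma_\varphi(w)=\int_{\{w'\in\Omega:\ d(w')\le d(w)\}}q_{\nu_w}(w'-w)\,(\varphi(w')-\varphi(w))^2\,dw'.$$
We shall use the estimate
$$\int_{\mathcal M_s}\Big(1+\frac{|w'-w|^2}{h^2}\Big)q_h(w'-w)\,dw'\lesssim\min\{1,(s/h)^{n_y}\}\,\exp\Big(-\frac{(d(w)-s)_+^2}{8h^2}\Big).\tag{4.2}$$
To see it, bound the integrand by $Ce^{-|w'-w|^2/8h^2}q_{\sqrt2h}(w'-w)$ and note that $|w'-w|\ge d(w)-s$. When $s\le h$, sum the upper bound in (2.4) over shells of width $h$ around $w$.

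Fix distinct points $x_1,x_2\in\mathcal M$ and let $\psi(w)=|w-x_1|$. This function is 1-Lipschitz and takes values in $[0,1]$. By (2.4) and Assumption 1, the two sets
$$\mathcal M_{r_J/2}\cap B\big(x_i,|x_1-x_2|/4\big),\qquad i=1,2,\tag{4.3}$$
each have $\pi_\varepsilon$-probability at least $c$. The values of $\psi$ on them differ by at least $c$. In particular $\operatorname{Var}_{\pi_\varepsilon}(\psi)\gtrsim1$.

By (4.2),
$$\Gamma_\psi(w)\lesssim\sup_{h\le1}h^2\min\{1,(d(w)/h)^{n_y}\}\le d(w)^{\min(2,n_y)}.$$
If $\alpha>2$, the integral of the right-hand side against $\pi_\varepsilon$ is $O(\varepsilon^{\min(2,n_y)})$. This proves Proposition 2.

*The test function.* Put $s_J=y_J$, and $s_j=y_j-\kappa y_{j+1}$ for $j<J$. By (4.1) and telescoping,
$$0\le s_j\le y_j,\qquad\sum_{j=0}^Js_j\ge(1-\kappa)Y,\qquad\sum_{i=j}^J\kappa^{i-j}s_i=y_j.\tag{4.4}$$
The last identity will control the moves that skip several scales. Define
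$$\chi_j(w)=\min\{1,(2-2d(w)/r_j)_+\},\qquad\chi=\sum_{j=0}^Js_j\chi_j,\qquad\varphi=\psi\chi.$$
On the sets (4.3), $\chi$ equals the constant $\sum_js_j$. Therefore $\operatorname{Var}_{\pi_\varepsilon}(\varphi)\gtrsim Y^2$. Also
$$\Gamma_\varphi\le2\Gamma_\chi+2\chi^2\Gamma_\psi.$$
It remains to bound both terms by constants. Fix $w$, and let $j$ be the largest index in $\{0,\dots,J\}$ with $d(w)<r_j$.

*The term $\Gamma_\chi$.* If $i<j$ and $d(w')\le d(w)$, then $\chi_i(w')=\chi_i(w)=1$. For $j\le i\le J$ we claim that
$$\int_{d(w')\le d(w)}q_h(w'-w)\,(\chi_i(w')-\chi_i(w))^2\,dw'\lesssim\kappa^{2(i-j)}K(r_j,h).\tag{4.5}$$
The integrand vanishes unless $w'\in\mathcal M_{r_i}$. There are three cases.

- If $h\ge r_j$, then (4.2) bounds the integral by $C(r_i/h)^{n_y}=C\kappa^{2(i-j)}K(r_j,h)$.
- If $h<r_j$ and $i\le j+1$, then $\chi_i$ is $(4/r_j)$-Lipschitz, so the integral is $O(h^2/r_j^2)$.
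- If $h<r_j$ and $i\ge j+2$, then $j<J$, so $d(w)-r_i\ge r_j/4$. By (4.2) the integral is at most
$$C\kappa^{2(i-j)}(r_j/h)^{n_y}e^{-r_j^2/128h^2}\lesssim\kappa^{2(i-j)}(h/r_j)^2.$$

Integrating (4.5) against $\nu_w$ gives $\Gamma_{\chi_i}(w)^{1/2}\lesssim\kappa^{i-j}/y_j$. Minkowski's inequality and (4.4) now give
$$\Gamma_\chi(w)^{1/2}\lesssim\frac1{y_j}\sum_{i=j}^J\kappa^{i-j}s_i=1.$$

*The term $\chi^2\Gamma_\psi$.* The definition of $g$ implies
$$\int_{h\le r_j}h^2\,\nu_w(dh)\le r_j^2y_j^{-2},\qquad\nu_w\big((r_{l+1},r_l]\big)\le4y_l^{-2}.$$
Apply (4.2) with $s=r_j$ and split the range of $h$ dyadically. This yields
$$\Gamma_\psi(w)\lesssim\sum_{l=0}^jr_l^2\,\kappa^{2(j-l)}\,y_l^{-2}.\tag{4.6}$$
Since $\chi_i(w)=0$ for $i>j$, (4.1) shows that for every $l\le j$,
$$\chi(w)\le\sum_{i\le j}y_i\le y_l\Big(\sum_{i\le l}2^{l-i}+\sum_{l<i\le j}\kappa^{-(i-l)}\Big)\lesssim y_l\big(r_l^{-1}+\kappa^{-(j-l)}\big).$$
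Using this bound in the $l$-th term of (4.6), we obtain
$$\chi(w)^2\,\Gamma_\psi(w)\lesssim\sum_{l=0}^j\big(\kappa^{2(j-l)}+r_l^2\big)\lesssim1.$$
Thus $\mathcal E(\varphi)\lesssim1$, and $\tau\gtrsim Y^2\asymp D_\varepsilon^2$. ∎

### 4.2 Proof of Theorem 1(b)

Let $U_j$ be the uniform density on $\mathcal M_{r_j}$. Choose $\nu_j\in\mathcal N$ with $\int K(r_j,h)\,\nu_j(dh)\ge g(r_j)/2$, and set
$$\rho=\sum_{j=0}^J\frac{y_j}{Y}\,U_j,\qquad\nu_w=\frac1{\rho(w)}\sum_{j=0}^J\frac{y_j}{Y}\,U_j(w)\,\nu_j.\tag{4.7}$$
By convexity, $\nu_w\in\mathcal N$. We use the Metropolis–Hastings rule for the proposal density $q_{\nu_w}$. Then
$$Q(w,w')=\min\{\rho(w)q_{\nu_w}(w'-w),\ \rho(w')q_{\nu_{w'}}(w-w')\}\ge\sum_j\frac{y_j}Y\min\{U_j(w),U_j(w')\}\,q_{\nu_j}(w'-w).$$
Define
$$\mathcal E_{r,h}(\varphi)=\frac1{2|\mathcal M_r|}\iint_{\mathcal M_r\times\mathcal M_r}q_h(w'-w)\,(\varphi(w')-\varphi(w))^2\,dw\,dw'$$
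and $\mathcal E_j=\int\mathcal E_{r_j,h}\,\nu_j(dh)$. We have shown that
$$\sum_jy_j\,\mathcal E_j(\varphi)\le Y\,\mathcal E(\varphi).\tag{4.8}$$

The mean oscillation at scale $r$ is
$$O_r(\varphi)=\int\operatorname{Var}_{B_r(x)}(\varphi)\,\sigma(dx),$$
where the variance is under the uniform law. The next result is proved in Section A.2.

**Proposition 3.** For all $r,h\in(0,1]$, we have $K(r,h)\,O_r(\varphi)\lesssim\mathcal E_{r,h}(\varphi)$.

Integrating against $\nu_j$ gives $O_{r_j}(\varphi)\lesssim y_j^2\,\mathcal E_j(\varphi)$.

Let $\varphi_j(x)$ be the mean of $\varphi$ on $B_{r_j}(x)$. Then $\varphi_0$ is a constant. Successive balls are nested and have comparable volumes, so
$$|\varphi_{j+1}(x)-\varphi_j(x)|^2\lesssim\operatorname{Var}_{B_{r_j}(x)}(\varphi).$$
Let $\bar U_j$ be the density of a uniform point of $B_{r_j}(x)$, with $x\sim\sigma$. By telescoping, Cauchy–Schwarz and (4.8), for every $j\le J$,
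$$\int(\varphi-\varphi_0)^2\,\bar U_j\lesssim\Big(\sum_{i=0}^JO_{r_i}(\varphi)^{1/2}\Big)^2\lesssim Y\sum_{i=0}^Jy_i\,\mathcal E_i(\varphi)\le Y^2\mathcal E(\varphi).\tag{4.9}$$
We have $\bar U_j\gtrsim r_j^{-n_y}$ on $\mathcal M_{r_j/2}$, and $\bar U_0\gtrsim1$ on $\Omega$. Assumption 1 therefore gives
$$\pi_\varepsilon\lesssim\sum_{j=0}^J2^{-\alpha(J-j)}\,\bar U_j.$$
Summing (4.9) with these coefficients gives $\operatorname{Var}_{\pi_\varepsilon}(\varphi)\lesssim Y^2\mathcal E(\varphi)$. ∎

**Remark.** After normalising $\rho$, the same proof works with $U_j$ replaced by any function $U_j'\gtrsim U_j$ of bounded integral. If the ridge is the zero set of a $C$-Lipschitz residual $\Phi$, one can take $U_j'=r_j^{-n_y}\mathbf 1\{|\Phi|\le Cr_j\}$, provided $|\Phi|\gtrsim d$. The sampler then needs only evaluations of $|\Phi|$.

### 4.3 Proof of Theorem 2

We use the variable $t=\log(1/r)$, so that $D_\varepsilon=\int_0^Lg^{-1/2}\,dt$. As a function of $t\in\mathbb R$, $K(\cdot,h)$ equals one at $\log(1/h)$ and decays exponentially on either side, at rates $2$ and $n_y$. For $v\ge0$, the set $I_{h,v}=\{t:K\ge e^{-v}\}$ is therefore an interval, and
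$$|I_{h,v}|=\frac v\theta,\qquad\int_{I_{h,v}}K^{-1/2}\,dt\le\frac2\theta e^{v/2},\qquad\int_{\mathbb R\setminus I_{h,v}}K\,dt=\frac{e^{-v}}\theta.\tag{4.10}$$

*Upper bounds.* Take $v=\theta L/k$ and choose $h_1,\dots,h_k\in[\varepsilon,1]$ so that the intervals $I_{h_i,v}$ tile $[0,L]$. If $\mathcal N$ consists of all laws on these step-sizes, then $g=\max_iK(\cdot,h_i)$ and $D_\varepsilon\lesssim ke^{v/2}$. If $\mathcal N$ contains only their uniform law, then $g\ge k^{-1}\max_iK(\cdot,h_i)$ and $D_\varepsilon\lesssim k^{3/2}e^{v/2}$. Both sets are convex, so Theorem 1(b) gives the first column. Taking $k=\lfloor L\rfloor$ gives the second.

*Lower bounds.* Given $h_1,\dots,h_k$, take $v=\theta(L/k-1/2)$ and let $A=[0,L]\setminus\bigcup_iI_{h_i,v}$. Then $|A|\ge k/2$, and $g\le e^{-v}$ on $A$. Hence $D_\varepsilon^2\gtrsim k^2\varepsilon^{-\theta/k}$.

If $\mathcal N=\{\nu\}$, then (4.10) also gives $\int_Ag\le e^{-v}/\theta$. Hölder's inequality gives
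$$|A|^3\le\Big(\int_Ag\Big)\Big(\int_Ag^{-1/2}\Big)^2,$$
so $D_\varepsilon^2\gtrsim k^3\varepsilon^{-\theta/k}$.

With no restriction on the step-sizes, $g\le1$ gives $D_\varepsilon\ge L$. If $\mathcal N=\{\nu\}$, then $\int_{\mathbb R}g=1/\theta$, and Hölder's inequality on $[0,L]$ gives $D_\varepsilon^2\ge\theta L^3$. Theorem 1(a) completes the proof. ∎

## 5. Inflated Noise Level

For the inverse problems that motivate [3], a simpler stationary density attains the exponent $\theta$.

**Assumption 2.** The target is
$$\pi_\varepsilon(w)\propto p_0(w)\exp\big(-|\Phi(w)|^2/2\varepsilon^2\big),\qquad w\in\Omega,$$
where $p_0>0$ and the $\mathbb R^{n_y}$-valued map $\Phi$ are smooth near $\Omega$. The set $\mathcal M=\Omega\cap\Phi^{-1}(0)$ is non-empty, connected and contained in the interior of $\Omega$. The matrix $S(x)=D\Phi(x)D\Phi(x)^\top$ is invertible for $x\in\mathcal M$.

Then $|\Phi|\asymp d$ on $\Omega$, and
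$$e^{-Cd(w)^2/\varepsilon^2}\lesssim\varepsilon^{n_y}\pi_\varepsilon(w)\lesssim e^{-cd(w)^2/\varepsilon^2}.\tag{5.1}$$
Assumption 1 holds with $\sigma$ the normalised surface measure.

Let $\mathrm{pr}:\mathbb R^n\to\mathcal M$ be a measurable nearest-point map. It is smooth near $\mathcal M$. By Laplace's method in tubular coordinates [8], the normalising constant of $\pi_\varepsilon$ is asymptotic to a constant times $\varepsilon^{n_y}$, and for $W\sim\pi_\varepsilon$,
$$\big(\mathrm{pr}\,W,\ \Phi(W)/\varepsilon\big)\Rightarrow\pi_X\otimes\mathrm N(0,I_{n_y}),\qquad\pi_X(dx)\propto p_0(x)\det S(x)^{-1/2}\,\sigma(dx).\tag{5.2}$$

### 5.1 Limiting Variance

Fix $\lambda,\ell>0$. Following the tempering idea of [9, 7], run the ordinary Metropolis algorithm with
$$\rho=\pi_\delta,\qquad\delta=\lambda\,\varepsilon^{n_y/(n_y+2)},\qquad h=\ell\delta.\tag{5.3}$$
For independent standard Gaussian vectors $U,Z$ in $\mathbb R^{n_y}$, let
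$$a_0(x,\ell)=\mathbb E\Big[1\wedge e^{(|U|^2-|U+\ell S(x)^{1/2}Z|^2)/2}\Big],\qquad b_0(x,\ell)=\det\big(I+\ell^2S(x)\big)^{-1/2}.$$
The function $a_0$ is the local acceptance rate of [3]. The function $b_0$ is the same expectation with $U=0$, so it is the acceptance rate from the crest of the ridge. Write $\bar f=f-\pi_X(f)$ and
$$\mathcal D(\psi)=\frac{\ell^2}2\int a_0(x,\ell)\,|\nabla\psi(x)|^2\,\pi_X(dx),\qquad H_0(f)=\sup_{\psi\in H^1(\mathcal M)}\{2\pi_X(\bar f\psi)-\mathcal D(\psi)\}.$$

**Theorem 3.** Under Assumption 2, the sampler (5.3) has $\tau\asymp\varepsilon^{-\theta}$ as $\varepsilon\to0$. For every continuous $f$,
$$\lim_{\varepsilon\to0}\varepsilon^\theta\,V(f)=\frac{2H_0(f)}{\lambda^2}+\frac{\lambda^{n_y}}{2^{n_y/2}}\int\bar f(x)^2\Big(\frac2{b_0(x,\ell)}-1\Big)\pi_X(dx).\tag{5.4}$$

The first term comes from diffusion along the ridge. The second comes from the rare visits to the region where $\pi_\varepsilon$ has its mass. In this section, and in Sections A.3 and A.4, constants may depend on $p_0$, $\Phi$, $\lambda$, $\ell$ and $f$, and $\varepsilon$ is small.

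### 5.2 Optimal Acceptance Rate

**Corollary 1.** Suppose also that $S\equiv I$ and that $f$ is not constant on $\mathcal M$. Then (5.4) attains its minimum over $(\lambda,\ell)\in(0,\infty)^2$. The optimal values of $\ell$ are the maximisers of
$$e(\ell)=\frac{\ell^2a_0(\ell)}{\big(2(1+\ell^2)^{n_y/2}-1\big)^{2/n_y}},\qquad a_0(\ell)=\mathbb P\big(|t_{n_y}|>\ell\sqrt{n_y}/2\big),$$
where $t_{n_y}$ has Student's distribution. The corresponding acceptance rates $a_0(\ell)$ lie in $(0,1)$. As $n_y\to\infty$ they converge to the constant $0.234$ (to three decimals) of [12].

Numerical maximisation gives acceptance rates of about $0.69$ for $n_y=1$ and $0.55$ for $n_y=2$.

*Proof.* Given $Z$, the exponent in $a_0$ has law $\mathrm N(-s^2/2,s^2)$ with $s=\ell|Z|$. The conditional acceptance rate is thus $\mathbb P(|\mathrm N(0,1)|>s/2)$, which gives the formula for $a_0$.

Next, $H_0(f)$ is a positive constant divided by $\ell^2a_0(\ell)$. Minimising (5.4) over $\lambda$ leaves a constant multiple of $e(\ell)^{-n_y/(n_y+2)}$. The function $e$ is positive and continuous, and tends to zero at $0$ and at $\infty$. So it attains its maximum.

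Finally, put $\ell=z/\sqrt{n_y}$. As $n_y\to\infty$, $n_ye(\ell)$ converges to $z^2\,\mathbb P(|\mathrm N(0,1)|>z/2)$, locally uniformly in $z$. For $n_y\ge5$, the fourth moment of $t_{n_y}$ shows that $n_ye(\ell)\le\min(z^2,Cz^{-2})$ with an absolute constant $C$. The maximisers therefore converge to the maximiser of the limit, which is the function optimised in [12]. ∎

### 5.3 Proof of Theorem 3

We first remove the contribution of the visits to the crest by an exact identity. The remainder is handled by convergence of Dirichlet forms. Write $\hat\zeta=\zeta\circ\mathrm{pr}$ for a function $\zeta$ on $\mathcal M$. We need two estimates, proved in Sections A.3 and A.4.

**Proposition 4.** For $\zeta\in L^2(\sigma)$ we have $\pi_\varepsilon(\hat\zeta^2)+\rho(\hat\zeta^2)\lesssim\sigma(\zeta^2)$. For each bounded $\varphi$ there is a smooth $\psi$ on $\mathcal M$ such that, for every fixed $R$,
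$$\sigma(|\nabla\psi|^2)+\pi_\varepsilon\big((\varphi-\hat\psi)^2\big)\lesssim\delta^{-2}\mathcal E(\varphi),\qquad\int_{\mathcal M_{R\delta}}(\varphi-\hat\psi)^2\rho\le C_R\,\mathcal E(\varphi).$$

**Proposition 5.** For smooth $\zeta$ on $\mathcal M$,
$$\delta^{-2}\mathcal E(\hat\zeta)\to\mathcal D(\zeta),\qquad\|(I-P)\hat\zeta\|_{L^2(\rho)}\le C_\zeta\,\delta^2.$$

Proposition 4 and the Poincaré inequality on the connected manifold $\mathcal M$ give $\tau\lesssim\delta^{-2}\asymp\varepsilon^{-\theta}$. The reverse bound follows from Theorem 1(a) and (3.1). It remains to prove (5.4).

*Removing the visits to the crest.* Let $\beta(w)$ be the acceptance probability at $w$, and put $T\varphi(w)=\rho(w)^{-1}\int Q(w,w')\varphi(w')\,dw'$. Then $I-P=\beta-T$.

By (5.1), proposals in $B_\delta(w)$ alone give $\beta(w)\gtrsim e^{-Cd(w)^2/\delta^2}$. Since $\delta/\varepsilon\to\infty$, it follows that
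$$\frac\omega\beta\lesssim\Big(\frac\delta\varepsilon\Big)^{n_y}e^{-cd^2/\varepsilon^2}\lesssim\delta^{-2},\qquad\rho(\omega/\beta)\lesssim1,\qquad T(\omega/\beta)\lesssim1.\tag{5.5}$$
The last two bounds follow from the first by summing (2.4) and (4.2) over the tubes $\mathcal M_{i\varepsilon}$, $i\ge1$.

Let $f_\varepsilon=f-\pi_\varepsilon(f)$, $F=\omega f_\varepsilon$ and $F_1=T(F/\beta)$. Then $(I-P)(F/\beta)=F-F_1$. Substituting $\varphi=F/\beta+\varphi'$ in (2.3) gives
$$H(F)=\rho(F^2/\beta)+\rho(F_1F/\beta)+H(F_1).$$
The middle term is $O(1)$ by (5.5). Thus
$$V(f)=\pi_\varepsilon\big(\omega f_\varepsilon^2\,(2/\beta-1)\big)+2H(F_1)+O(1).\tag{5.6}$$

Let $W\sim\pi_\varepsilon$. Then $d(W)/\delta\to0$ in probability, so $\beta(W)-b_0(\mathrm{pr}\,W,\ell)\to0$ in probability by (A.3) below. Jointly with (5.2), $(\varepsilon/\delta)^{n_y}\omega(W)$ converges in law to $e^{-|U|^2/2}$, where $U$ is the Gaussian limit in (5.2). This variable has mean $2^{-n_y/2}$. Since $\varepsilon^\theta(\delta/\varepsilon)^{n_y}=\lambda^{n_y}$, bounded convergence, justified by (5.5), turns the first term of (5.6) into the second term of (5.4).

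It remains to show that $\delta^2H(F_1)\to H_0(f)$. Let $W'$ be the result of the first accepted move from $W$. The pair $(W,W')$ has density $(\omega/\beta)(w)\,Q(w,w')$. Hence
$$\rho(F_1\varphi)=\mathbb E[f_\varepsilon(W)\varphi(W')],\qquad\mathbb E(\varphi(W')-\varphi(W))^2\lesssim\delta^{-2}\mathcal E(\varphi).\tag{5.7}$$
By (5.5), the density of $W'$ is at most $C\rho$, and $\mathbb E|W'-W|^2\lesssim h^2$. Consequently
$$\rho(F_1\hat\zeta)\to\pi_X(\bar f\zeta).\tag{5.8}$$
This holds for continuous $\zeta$, and then for all $\zeta\in L^2(\sigma)$ by density and Proposition 4.

*Lower limit.* Use $\delta^{-2}\hat\zeta$, with $\zeta$ smooth, as a test function in (2.3). Proposition 5 and (5.8) give $\liminf\delta^2H(F_1)\ge H_0(f)$.

*Upper limit.* Take bounded functions $\varphi_\varepsilon$ with $\mathcal E(\varphi_\varepsilon)\le\delta^2$. By (2.3), it is enough to show that every sequence $\varepsilon\to0$ has a subsequence along which $\lim\rho(F_1\varphi_\varepsilon)^2\le H_0(f)$.

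Let $\psi_\varepsilon$ be given by Proposition 4. Since $\rho(F_1)=0$, we may subtract a constant from both functions so that $\sigma(\psi_\varepsilon)=0$. The functions $\psi_\varepsilon$ are then bounded in $H^1(\mathcal M)$. By Rellich's theorem, a subsequence converges in $L^2(\sigma)$ to some $\psi\in H^1(\mathcal M)$.

By Proposition 4 and (5.1), $\varphi_\varepsilon-\hat\psi\to0$ in $\rho$-probability. Hence $\varphi_\varepsilon(W')-\hat\psi(W')\to0$ in probability. This difference is bounded in $L^2$, by Proposition 4 and (5.7), so it tends to zero in $L^1$. With (5.8), we obtain
$$\rho(F_1\varphi_\varepsilon)\to\pi_X(\bar f\psi).$$
Since $\pi_X(\bar f\psi)^2\le H_0(f)\,\mathcal D(\psi)$, it suffices to prove that $\mathcal D(\psi)\le1$.

Let a superscript $m$ denote truncation to $[-m,m]$. Then $\mathcal E(\varphi_\varepsilon^m)\le\delta^2$, and $\varphi_\varepsilon^m-\hat\psi^m\to0$ in $L^2(\rho)$. For smooth $\zeta,\xi$, Proposition 5 gives the following bound on the associated bilinear forms:
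$$\big|\delta^{-2}\mathcal E(\hat\zeta,\varphi_\varepsilon^m)-\delta^{-2}\mathcal E(\hat\zeta,\hat\xi)\big|\le C_\zeta\,\|\varphi_\varepsilon^m-\hat\xi\|_{L^2(\rho)}.$$
By polarisation, $\delta^{-2}\mathcal E(\hat\zeta,\hat\xi)\to\mathcal D(\zeta,\xi)$. Let $\varepsilon\to0$, and then let $\xi\to\psi^m$ in $H^1$. We find that $\delta^{-2}\mathcal E(\hat\zeta,\varphi^m_\varepsilon)\to\mathcal D(\zeta,\psi^m)$.

By Cauchy–Schwarz, $\mathcal D(\zeta,\psi^m)\le\mathcal D(\zeta)^{1/2}$ for every smooth $\zeta$. Hence $\mathcal D(\psi^m)\le1$, and letting $m\to\infty$ finishes the proof. ∎

## 6. Conclusions/Future Work

With reweighting, the exponent $\min(2,n_y)$ of [3] falls to $(1/2+1/n_y)^{-1}$. Under Assumption 1, no reversible sampler with one isotropic Gaussian step-size does better. Several questions remain.

- Reversibility enters the lower bound through the symmetry in (2.1). We do not determine the optimal exponent for non-reversible acceptance rules.
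- Theorem 3 gives exact constants within the family $\rho=\pi_\delta$. The best constant over all stationary densities is open.
- Our constants depend on the dimension and the domain, and Corollary 1 lets $n_y\to\infty$ only after $\varepsilon\to0$. Joint limits and unbounded ridges need further arguments.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

Exchanging the suprema over $f$ and $\varphi$ in (2.3) gives $\sup_fH(F)/\operatorname{Var}_{\pi_\varepsilon}(f)=\tau$. If $F\notin L^2(\rho)$, then $H(F)=\infty$, because $\mathcal E(\varphi)\le2\rho(\varphi^2)$. Thus $V(f)\le2H(F)$ in all cases.

If $\nu_w\equiv\nu$, then (2.1) gives
$$Q(w,w')\le\min\{\rho(w),\rho(w')\}\,q_\nu(w'-w).$$
The right-hand side is a product of positive semidefinite kernels; compare [2]. Expanding the square in its Dirichlet form gives $\mathcal E(\varphi)\le\rho(\varphi^2)$. Therefore $H(F)\ge\rho(F^2)$, and $V(f)\ge H(F)$. ∎

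### A.2 Proof of Proposition 3

Let $I$ be the integral of $(\varphi(w')-\varphi(w))^2$ over pairs $w,w'\in\mathcal M_r$ with $|w-w'|\le2h$. Then
$$I\lesssim r^{n_y}h^n\,\mathcal E_{r,h}(\varphi).\tag{A.1}$$
We also use the fact that a given $w$ belongs to $B_r(x)$ only for a set of $x$ of $\sigma$-measure $O(r^{n_x})$.

*The case $h\ge r$.* For any $w'$, the variance of $\varphi$ on $B_r(x)$ is at most the mean of $(\varphi-\varphi(w'))^2$ on that set. Average over $w'\in\mathcal M_r\cap B(x,h)$, and then over $x$. By (2.4) and (A.1),
$$O_r(\varphi)\lesssim\frac{r^{n_x}}{r^n\cdot r^{n_y}h^{n_x}}\,I\lesssim(h/r)^{n_y}\,\mathcal E_{r,h}(\varphi).$$

*The case $h<r$.* This is the familiar diffusive bound for a Metropolis chain on a domain; see [5]. We give a proof with uniform constants.

Fix $x$ and put $B=B_r(x)$, $N=\lceil2r/h\rceil$ and $t=1/N$. Let $w_0,w_N,\xi_1,\dots,\xi_{N-1}$ be independent and uniform on $B$. Define
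$$w_i=(1-t)\big((1-it)w_0+it\,w_N\big)+t\,\xi_i,\qquad0<i<N.$$
These points lie in $B$ by convexity, and $|w_{i+1}-w_i|\le4r/N\le2h$.

For $i\le(N-1)/2$, condition on all variables except $w_0$ and $\xi_{i+1}$. The map $(w_0,\xi_{i+1})\mapsto(w_i,w_{i+1})$ is affine and block triangular, with determinant at least $4^{-n}t^n$. So $(w_i,w_{i+1})$ has density at most $4^nt^{-n}|B|^{-2}\lesssim r^{-n}h^{-n}$. Reversing the path gives the same bound for the other $i$. By Cauchy–Schwarz,
$$2\operatorname{Var}_B(\varphi)\le N\sum_{i<N}\mathbb E(\varphi(w_{i+1})-\varphi(w_i))^2\lesssim\frac{N^2}{r^nh^n}\iint_{\substack{w,w'\in B\\|w-w'|\le2h}}(\varphi(w')-\varphi(w))^2\,dw\,dw'.$$
Integrating over $x$ and using (A.1) gives $O_r(\varphi)\lesssim(r/h)^2\,\mathcal E_{r,h}(\varphi)$. ∎

### A.3 Proof of Proposition 4

The map $(x,v)\mapsto x+v$ on the normal bundle has bounded Jacobian for $|v|\le1$. The area formula therefore gives $\int_{\mathcal M_r}\hat\zeta^2\lesssim r^{n_y}\sigma(\zeta^2)$. By (5.1),
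$$\pi_\varepsilon\lesssim\sum_{j=0}^Je^{-cr_j^2/\varepsilon^2}\,r_j^{-n_y}\,\mathbf 1_{\mathcal M_{r_j}}.\tag{A.2}$$
This bound and its analogue for $\pi_\delta$ prove the first assertion.

For $\delta\le r\le1$, (5.1) gives $\mathcal E\gtrsim e^{-Cr^2/\delta^2}\mathcal E_{r,h}$. By Proposition 3, after enlarging $C$,
$$O_r(\varphi)\lesssim e^{Cr^2/\delta^2}\mathcal E(\varphi).$$
Let $\eta$ be a smooth probability density supported in the unit ball. For $x\in\mathcal M$ put
$$\psi(x)=\delta^{-n}\int\eta\big((x-w)/\delta\big)\,\varphi(w)\,dw.$$
Since $\int\nabla\eta=0$, we have $|\nabla\psi(x)|^2\lesssim\delta^{-2}\operatorname{Var}_{B_\delta(x)}(\varphi)$. Hence $\sigma(|\nabla\psi|^2)\lesssim\delta^{-2}\mathcal E(\varphi)$.

By Jensen's inequality,
$$N_r:=r^{-n_y}\int_{\mathcal M_r}(\varphi-\hat\psi)^2\lesssim r^{-n_y}\delta^{-n}\int_{\mathcal M_r}\int_{B(\mathrm{pr}\,w,\delta)}(\varphi(w)-\varphi(w'))^2\,dw'\,dw.$$

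If $r\le\delta$, every pair in this integral has $Q(w,w')\gtrsim\delta^{-n_y-n}$. So $N_r\lesssim(\delta/r)^{n_y}\mathcal E(\varphi)$.

If $r>\delta$, put $r'=\min(2r,1)$. Both $w$ and $w'$ lie in $B_{r'}(x)$ for every $x\in\mathcal M\cap B(\mathrm{pr}\,w,r)$, and this set has $\sigma$-measure at least $cr^{n_x}$. So
$$N_r\lesssim(r/\delta)^n\,O_{r'}(\varphi)\lesssim e^{Cr^2/\delta^2}\mathcal E(\varphi).$$

Taking $r=R\delta$ proves the last assertion of the proposition. Finally, sum the bounds on $N_{r_j}$ with the coefficients in (A.2). Since $\delta/\varepsilon\to\infty$,
$$\pi_\varepsilon\big((\varphi-\hat\psi)^2\big)\lesssim(\delta/\varepsilon)^{n_y}\mathcal E(\varphi)\asymp\delta^{-2}\mathcal E(\varphi).\qquad∎$$

### A.4 Proof of Proposition 5

The cancellation used here is the one observed in [3, Section 6]. Let $x=\mathrm{pr}\,w$, $u=\Phi(w)/\delta$, $w'=w+\ell\delta Z$ and $\Lambda=1+d(w)/\delta+|Z|$. Put
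$$\Delta=\tfrac12|u|^2-\tfrac12|u+\ell D\Phi(x)Z|^2.$$
Write $a(w,w')$ for the acceptance probability. Taylor expansion and the Lipschitz property of $t\mapsto1\wedge e^t$ give
$$a(w,w')=1\wedge e^\Delta+O(\delta\Lambda^3),\qquad\hat\zeta(w')-\hat\zeta(w)=\ell\delta\langle\nabla\zeta(x),Z\rangle+O(\delta^2\Lambda^2).\tag{A.3}$$
The expansions apply when $\delta\Lambda$ is below a small constant. Otherwise both estimates hold because $a$ and $\hat\zeta$ are bounded.

The variable $\langle\nabla\zeta(x),Z\rangle$ depends only on the tangential part of $Z$, while $\Delta$ depends only on the normal part. They are therefore independent. Taking expectations over $Z$ gives
$$|(I-P)\hat\zeta(w)|\le C_\zeta\,\delta^2\,\mathbb E\Lambda^4,$$
$$\mathbb E\big[a(w,w')(\hat\zeta(w')-\hat\zeta(w))^2\big]=\ell^2\delta^2|\nabla\zeta(x)|^2\,\mathbb E[1\wedge e^\Delta]+O(\delta^3\,\mathbb E\Lambda^5).$$
By (5.1), each moment of $d(w)/\delta$ under $\rho$ is bounded uniformly in $\delta$. The first estimate then gives the $L^2(\rho)$ bound. Integrating the second, and applying (5.2) at noise level $\delta$, gives $\delta^{-2}\mathcal E(\hat\zeta)\to\mathcal D(\zeta)$. ∎

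## References

[1] K. X. Au, M. M. Graham and A. H. Thiery. Manifold lifting: scaling Markov chain Monte Carlo to the vanishing noise regime. *J. R. Stat. Soc. B* 85 (2023). arXiv:2003.03950.

[2] P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15 (2005).

[3] A. Beskos, G. Roberts, A. Thiery and N. Pillai. Asymptotic analysis of the random-walk Metropolis algorithm on ridged densities. *Ann. Appl. Probab.* 28 (2018). Section numbers refer to the 2015 version, arXiv:1510.02577.

[4] M. Chak, T. Lelièvre, G. Stoltz and U. Vaes. Optimal importance sampling for overdamped Langevin dynamics. arXiv:2307.11744.

[5] P. Diaconis, G. Lebeau and L. Michel. Geometric analysis for the Metropolis algorithm on Lipschitz domains. *Invent. Math.* 185 (2011).

[6] M. Dietzfelbinger, J. E. Rowe, I. Wegener and P. Woelfel. Tight bounds for blind search on the integers and the reals. *Combin. Probab. Comput.* 19 (2010).

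[7] R. Gramacy, R. Samworth and R. King. Importance tempering. *Stat. Comput.* 20 (2010).

[8] C.-R. Hwang. Laplace's method revisited: weak convergence of probability measures. *Ann. Probab.* 8 (1980).

[9] C. Jennison. Discussion on the meeting on the Gibbs sampler and other Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* 55 (1993).

[10] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104 (1986).

[11] N. Madras and M. Piccioni. Importance sampling for families of distributions. *Ann. Appl. Probab.* 9 (1999).

[12] G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7 (1997).

[13] D. Rudolf and B. Sprungk. Robust random walk-like Metropolis–Hastings algorithms for concentrating posteriors. arXiv:2202.12127.

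[14] G. M. Torrie and J. P. Valleau. Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. *J. Comput. Phys.* 23 (1977).

[15] S. Trebst, D. A. Huse and M. Troyer. Optimizing the ensemble for equilibration in broad-histogram Monte Carlo simulations. *Phys. Rev. E* 70 (2004).

[16] M. Vihola and J. Franks. On the use of approximate Bayesian computation Markov chain Monte Carlo with inflated tolerance and post-correction. *Biometrika* 107 (2020).

[17] G. Zanella and G. Roberts. Scalable importance tempering and Bayesian variable selection. *J. R. Stat. Soc. B* 81 (2019).

[18] Q. Zhou. Uniform ergodicity and spectral gap of importance-tempered MCMC with heavy-tailed targets. arXiv:2506.19186.
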